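# Can the Sub-gradient Method Learn Without Early Stopping in Robust Low-rank Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run behavior of the plain sub-gradient method for recovering a $d\times d$ matrix $X^\star$ of rank $r$ from $m$ corrupted linear measurements, using the $\ell_1$-loss and a factor with $k$ columns. Ma and Fattahi showed that over-parameterization turns the true solutions into strict saddle points, and observed that the method seems to converge to them anyway. We show that this attraction is temporary. For generic measurements and $k\ge d$, the method with suitable steps of order $1/t$ solves the underlying convex problem from *every* full-rank initial point. It therefore converges to $X^\star$ if and only if the true solutions are local minima. For every search rank in the strict saddle regime, we find the rate at which small steps carry a randomly perturbed true solution away, up to a universal constant. For dense noise, we also prove global optimality from a random start at the Barvinok–Pataki rank $k\approx\sqrt{2m}$. No noise is added to the sub-gradients, and no active manifold is assumed.

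## 1 Introduction

Over-parameterized models can fit corrupted data, yet first-order methods often find the true model instead. Robust low-rank matrix recovery is a clean instance. Started near zero, the sub-gradient method gets very close to the ground truth with a sample size that does not depend on the search rank [2]. Ma and Fattahi [1] proved that the true solutions are then strict saddle points. They concluded that learning is not explained by local optimality, and asked why the method is attracted to these saddles and whether it must be stopped early.

Existing theory does not settle this. The true solutions lie on no active manifold [3], so the avoidance theorems for active saddles do not apply. Those theorems also require injected noise or proximal steps. This leaves a basic question: *does the sub-gradient method converge to these saddle points, or does it only pass by them?*

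We show that it passes by. This has two implications. First, in the fully over-parameterized model, exact learning *is* equivalent to local optimality. With Gaussian measurements it requires order $d^2$ samples, whereas $\tilde O(dr^2)$ samples suffice for an early-stopped run on a well-conditioned matrix [2]. Second, the plain sub-gradient method is a global solver for a class of nonsmooth and nonconvex problems.

### 1.1 Robust Low-rank Matrix Recovery

We observe $y=\mathcal A(X^\star)+\epsilon\in\mathbb R^m$, where $X^\star\succeq0$ has rank $1\le r<d$ and $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$. The factorized problem and its convex counterpart are

$$\min_{W\in\mathbb R^{d\times k}} f(W):=\ell(WW^\top),\tag{BM}$$

$$\min_{X\succeq0}\ \ell(X):=\tfrac1m\|\mathcal A(X)-y\|_1.\tag{CVX}$$

A *true solution* is a factor $W$ with $WW^\top=X^\star$.

### 1.2 Summary of Contributions

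**Full over-parameterization.** For generic measurements, every full-rank run with suitable steps solves (CVX). This holds for any sample size, true rank and noise vector (Theorem 1). Convergence to $X^\star$ is then equivalent to local optimality (Corollary 1).

**Barvinok–Pataki rank.** Once $k(k+1)/2\ge m$, a random initial point and random step lengths rule out every non-optimal limit except possibly $X^\star$. Under dense noise there is no exception (Theorem 2).

**Every search rank.** For Gaussian measurements with a fraction $p$ of outliers and $dr\lesssim m\lesssim pd(k-r)$, start at distance of order $\alpha$ from a true solution. With small steps, the error first drops to order $\alpha^2$. It then grows at an exponential rate of order $\sqrt{pd/m}$ and never becomes small again (Theorem 3).

**Other models.** For any fixed operator, including matrix completion, bounded full-rank runs are globally optimal for almost every $y$. For asymmetric factorizations this holds for every $y$ (Theorem 4).

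### 1.3 Proof Idea: Convergence of the Multipliers

Each sub-gradient step multiplies $W$ by $I-\eta_tG_t$, where $G_t$ is a signed sum of the $A_i$. Suppose that the local time averages of $G_t$ converge to $\bar G$. Then a full-rank run can stay bounded only if $\bar G\succeq0$, which is the optimality condition of (CVX). At a generic critical point the multiplier is unique, so the averages must converge.

At $X^\star$, every clean residual vanishes and the multipliers fill a polytope. Switching among unstable matrices can produce a stable product, so more is needed. We magnify the redundant part of $W$ and show that it follows the sub-gradient flow of a homogeneous function. The normalized loss of this *reduced flow* is monotone, and generically it has finitely many critical points, each with one multiplier. This forces the averages to converge after all.

Over-parameterization is essential here. Consider $\psi(Y)=2|Z_{12}|+Z_{11}-Z_{22}$, where $Z=YY^\top$ is $2\times2$. With one column, this is the example of [4] in which a non-active strict saddle attracts an open set. With two columns, no invertible $Y$ is attracted to it.

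### 1.4 Related Work

**Landscape.** Besides [1, 3], true solutions are known to be strict saddles in over-parameterized robust PCA [5]. For smooth semidefinite programs, generic benign landscapes at the Barvinok–Pataki rank are due to [6].

**Saddle avoidance.** Gradient descent avoids smooth strict saddles [7]. Proximal methods [4] and noisy sub-gradient methods [8, 9] avoid active ones. Without subdifferential regularity, even noisy methods can converge to non-minimizers [10].

**Convergence guarantees.** The guarantee of [2] has a finite horizon. Exact convergence to $X^\star$ is known when $m$ grows with $k$ [11]. Convergence to a critical point under steps of order $1/t$ is proved in [12, 13], and [13] obtains global optimality for rank-one robust PCA.

**Techniques.** For smooth convex losses, the principle that a convergent flow with full initial support is globally optimal is due to Chizat and Bach [14, 15]. There the gradient converges automatically, whereas here that is the main difficulty. We also borrow the Moreau envelope argument of [16], dimension counts in the spirit of [6, 17], the signal–residual splitting of [2, 18], the monotonicity of normalized losses under homogeneous flows [19], and the short-path argument of [20].

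**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb S^d$ for the symmetric matrices. The constants $c,C$ are universal. Constants in $O(\cdot)$ may depend on the data. The arrow $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$ on bounded intervals. A function $s(\cdot)$ *averages to* a constant $\bar s$ if $s(\tau+\cdot)\rightharpoonup\bar s$ as $\tau\to\infty$.

## 2 Main Results

### 2.1 Problem Formulation

Only the symmetric parts of the $A_i$ matter, so we take $A_i\in\mathbb S^d$. Put $h=\|\cdot\|_1/m$, $\mathcal A^*(s)=\sum_is_iA_i$, $u(X)=\mathcal A(X)-y$ and $S(X)=\partial h(u(X))$. The sub-gradient method is

$$W_{t+1}=\big(I-2\eta_t\mathcal A^*(s_t)\big)W_t,\qquad s_t\in S(X_t),\quad X_t=W_tW_t^\top,$$

with an arbitrary choice of $s_t$. Let $\tau_t=\sum_{j<t}\eta_j$. Let $L>0$ bound $2\|\mathcal A^*(s)\|$ over all sub-gradients $s$ of $h$.

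**Assumption 1 (Step sizes).** We have $0<\eta_t\le1/(2L)$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

Divergence of the sum is necessary for exact recovery when $\operatorname{rank}W_0>r$. Indeed, each step shrinks a singular value by a factor no smaller than $1-L\eta_t\ge e^{-2L\eta_t}$, so

$$\|X_t-X^\star\|\ge\sigma_{r+1}(W_0)^2e^{-4L\tau_t}.$$

In particular, geometrically decaying steps stall at a positive error.

**Assumption 2 (Generic measurements).** The pair $(X^\star,\epsilon)$ is fixed, and $(A_1,\dots,A_m)$ has a density on $(\mathbb S^d)^m$.

This covers Gaussian sensing with any noise independent of $\mathcal A$. We use an orthonormal basis in which $X^\star=\operatorname{diag}(\Sigma,0)$, with blocks of sizes $r$ and $n=d-r$. Define

$$B_i=(A_i)_{22},\qquad B(s)=\sum_is_iB_i,\qquad \beta=\frac4{mn}\sum_i|\operatorname{tr}B_i|.$$

Let $\mathcal T=\{D\in\mathbb S^d:D_{22}=0\}$, with orthogonal projection $P_{\mathcal T}$.

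### 2.2 Global Convergence in Matrix Sensing

**Theorem 1 (Global optimality from every full-rank point).** *Under Assumption 2, with probability one, the following holds for every $W_0$ of rank $d$. Suppose that the steps satisfy Assumption 1 and $\sum_t\eta_t^2<\infty$, and that one of these conditions holds:*

*(a) $\limsup_t t\eta_t<1/\beta$;*

*(b) $\sum_t\eta_t^2\le\bar\eta$, where $\bar\eta>0$ depends on the data and on $W_0$;*

*(c) fewer than $\dim\mathcal T=dr-r(r-1)/2$ entries of $\epsilon$ are zero.*

*Then the iterates are bounded, and every limit point of $X_t$ solves (CVX). The same conclusion holds for the flow $\dot W\in-\partial f(W)$.*

For Gaussian measurements, $\beta\le4/\sqrt n$ with probability at least $1-e^{-cm}$. Thus (a) allows $\eta_t\sim a/t$ for every $a<\sqrt{d-r}/4$, however close $W_0$ is to zero or to a true solution.

**Corollary 1 (Exact learning is local optimality).** *In the setting of Theorem 1, let $\epsilon\ne0$. Then $X_t\to X^\star$ if and only if the true solutions are local minima of $f$.*

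Take Gaussian measurements, $k=d\ge2r$, and the noise model of [1] with a fixed corruption probability in $(0,1/2)$. By [1, Theorems 1 and 2], with high probability the true solutions are not local minima when $m\lesssim d^2$, and are global minima when $m\gtrsim d^2$. Hence, under (a) or (b), the sample complexity without early stopping is of order $d^2$, even for $r=1$.

**Theorem 2 (Barvinok–Pataki rank).** *Suppose that Assumption 2 holds and $k(k+1)/2\ge m$. Fix $\gamma\in(1/2,1)$ and $0<a\le1/(2L)$. Given the data, let $W_0,\omega_0,\omega_1,\dots$ be independent, where $W_0$ has a density and each $\omega_t$ is uniform on $[1/2,1]$. Set $\eta_t=a\omega_t(t+1)^{-\gamma}$.*

*Then, almost surely, the iterates are bounded, and either every limit point of $X_t$ solves (CVX) or $X_t\to X^\star$. Under condition (c), the first alternative holds.*

### 2.3 Escape from the True Solutions

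The next theorem covers the strict saddle regime of [1], up to constants.

**Theorem 3 (Escape rate).** *Let the $A_i$ be independent symmetrized standard Gaussian matrices, and let $\epsilon$ be fixed with $pm$ nonzero entries, where $0<p\le1/2$. Suppose that $r<k\le d$ and*

$$Cdr\le m\le cp(d-r)(k-r).$$

*Fix a true solution $W^\star$, let $\Xi$ be an independent standard Gaussian $d\times k$ matrix, and put $\mu=\sqrt{p(d-r)/m}$. With probability at least $1-Ce^{-c(d-r)}$, there is $K\ge1$, depending on the data, $W^\star$ and $\Xi$, with the following property.*

*Let $W_0=W^\star+\alpha\Xi$ with $0<\alpha\le1/K$. Suppose that the steps satisfy Assumption 1 and $\sum_t\eta_t^2\le1$, and that $\eta_t\le\alpha^2/K$ whenever $\tau_{t+1}>1/K$. Then, for every $t$ with $\tau_t\ge1$,*

$$K^{-1}\min\{\alpha^2e^{c\mu\tau_t},1\}\ \le\ \|X_t-X^\star\|_F\ \le\ K\alpha^2e^{C\mu\tau_t}.$$

The initial drop from $\alpha$ to $\alpha^2$ looks like convergence in a short experiment. But as $\alpha\to0$, the run leaves for good after a total step length of order $\sqrt{m/(pd)}\,\log(1/\alpha)$.

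### 2.4 Matrix Completion and Asymmetric Models

**Theorem 4 (Arbitrary operators).** *Let $A_1,\dots,A_m\in\mathbb S^d$ be arbitrary, and let $\ell(X)=h(\mathcal A(X)-y)$ for any convex, Lipschitz, semialgebraic $h$. Consider bounded runs with $\operatorname{rank}W_0=d$ under Assumption 1. Every limit point of $X_t$ solves (CVX) in each of these cases:*

*(i) $y$ lies outside a null set depending only on $\mathcal A$ and $h$;*

*(ii) $\operatorname{tr}A_i=0$ for all $i$, and $\sum_t\eta_t^2<\infty$.*

An asymmetric model $W_1W_2$ is the symmetric model for $W=\binom{W_1}{W_2^\top}$ with the traceless matrices $\frac12\left(\begin{smallmatrix}0&A_i\\A_i^\top&0\end{smallmatrix}\right)$. Thus (ii) covers asymmetric sensing and completion of $d_1\times d_2$ matrices, with any outliers, when $k\ge d_1+d_2$.

Section 3 collects our tools. Section 4 treats critical points with a unique multiplier and proves Theorems 2 and 4. Section 5 treats $X^\star$ and proves Theorem 1. Section 6 proves Theorem 3.

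## 3 Preliminaries

### 3.1 Trajectories and Their Limits

The function $f$ is $L$-weakly convex, with $\partial f(W)=2\mathcal A^*(S(WW^\top))W$. Its sub-gradient flow has a unique solution from each point, along which $\dot f=-\|\dot W\|_F^2$ almost everywhere [21]. Being semialgebraic, $f$ has finitely many critical values [22].

The *multipliers* of $X\succeq0$ form the convex set

$$\Lambda(X)=\{s\in S(X):\mathcal A^*(s)X=0\}.$$

A factor of $X$ is critical exactly when $\Lambda(X)\ne\emptyset$, and we then call $X$ critical. By convexity of $\ell$,

$$s\in\Lambda(X)\ \text{ and }\ \mathcal A^*(s)\succeq0\quad\Longrightarrow\quad X\text{ solves (CVX)}.\tag{1}$$

Interpolate the iterates linearly in the time $\tau$, and set $s(\tau)=s_t$ and $\eta(\tau)=\eta_t$ on $[\tau_t,\tau_{t+1})$. With $G_t=2\mathcal A^*(s_t)$ and $H=G_t(I-(\tau-\tau_t)G_t)^{-1}$, we have

$$\dot W=-HW,\qquad H=H^\top=2\mathcal A^*(s)+O(\eta),\tag{2}$$

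$$h(v)\ge h(u)+\langle s,v-u\rangle-O(\eta\operatorname{tr}X)\quad\text{for all }v,\tag{3}$$

where $X=WW^\top$ and $u=u(X)$. The flow satisfies (2) and (3) with $\eta\equiv0$. We call both kinds of curves *trajectories*.

**Lemma 1.** *Take a sequence of trajectories on $[0,T]$ with bounded initial points and $\sup\eta\to0$. Along a subsequence, $W\to\bar W$ uniformly and $s\rightharpoonup\bar s$, where $\dot{\bar W}=-2\mathcal A^*(\bar s)\bar W$ and $\bar s\in S(\bar W\bar W^\top)$ almost everywhere.*

*Proof.* Use the Arzelà–Ascoli and Banach–Alaoglu theorems. Then pass to the limit in the integrals of (2) and (3) over subintervals, with $v$ in a countable dense set. $\square$

Let $g(W)=\min_U\{f(U)+L\|U-W\|_F^2\}$ be the Moreau envelope. It is $C^1$, satisfies $g\le f$, and has the same critical points as $f$, with the same values there.

**Lemma 2.** *(i) For every $R$ and every non-critical value $v$, there is $\eta_*>0$ such that no trajectory with $\|W\|_F\le R$ and $\eta\le\eta_*$ can leave $\{g\le v\}$.*

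*(ii) Take a bounded trajectory with $\eta(\tau)\to0$. The limit set $\Omega$ of $X(\tau)$ is connected and consists of critical points with a common loss. If $\Lambda(X)=\{\bar s\}$ for all $X\in\Omega$, then $s$ averages to $\bar s$.*

*Proof.* Let $U$ attain the minimum in $g(W)$. Then $\nabla g(W)=2L(W-U)\in\partial f(U)$, so $\|W-U\|_F\le\|W\|_F$. By (3),

$$\langle2\mathcal A^*(s)W,W-U\rangle\ge f(W)-f(U)-\tfrac L2\|W-U\|_F^2-O(\eta\operatorname{tr}X).$$

Since $f(W)-f(U)\ge L\|W-U\|_F^2$, we obtain

$$\dot g\le-\tfrac14\|\nabla g\|_F^2+O(\eta\operatorname{tr}X).\tag{4}$$

On the ball of radius $R$, the gradient is bounded away from zero near the level $v$. This proves (i).

For (ii), part (i) shows that $g(W(\tau))$ converges. Apply Lemma 1 to any sequence of time shifts tending to infinity. The limit $\bar W$ solves the flow with $g$ constant, so it consists of critical points by (4). It is constant by uniqueness. Hence the weak limit of $s$ takes values in $\Lambda(\bar W\bar W^\top)$ almost everywhere. Finally, the limit set of a bounded continuous curve is connected. $\square$

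### 3.2 Asymptotically Constant Linear Systems

Let $H(\cdot)$ be bounded and average to $\bar G\in\mathbb S^d$. Let $\dot P=-HP$ with $P(0)=I$. As in Lemma 1, $M_j:=P(j+1)P(j)^{-1}\to e^{-\bar G}$. We need the following form of the classical cone argument.

**Lemma 3.** *Suppose that $b$ is not an eigenvalue of $-\bar G$, and let $F_b=\{x:\|P(j)x\|=O(e^{bj})\}$.*

1. *The dimension of $F_b$ is the number of eigenvalues of $-\bar G$ below $b$.*
2. *There is $\kappa=\kappa(\bar G,b)>0$ with the following property. If $\|M_j-e^{-\bar G}\|\le\kappa$ for all $j\ge N$, then $\|P(j)x\|\le2e^{b(j-i)}\|P(i)x\|$ for $x\in F_b$ and $j\ge i\ge N$.*
3. *We have $\|P(\tau)\|=e^{(\lambda+o(1))\tau}$, where $\lambda=\lambda_{\max}(-\bar G)$.*

*Proof.* Split $x=x_++x_-\in E_+\oplus E_-$ according to the eigenvalues of $-\bar G$ above and below $b$. For small $\kappa$ there is $b'>b$ such that, for $j\ge N$,

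$$\|x_+\|\ge\|x_-\|\ \Rightarrow\ \|(M_jx)_+\|\ge e^{b'}\|x_+\|\ge\|(M_jx)_-\|,$$

$$\|x_+\|\le\|x_-\|\ \Rightarrow\ \|(M_jx)_-\|\le e^{b}\|x_-\|.$$

A nonzero solution that enters the first cone stays there and grows at rate at least $b'$. A solution that stays in the second cone obeys the bound in statement 2. This proves statement 2, and shows that $F_b\cap P(N)^{-1}E_+=\{0\}$.

Conversely, any limit of the subspaces $P(j)^{-1}E_-$ gives solutions that stay in the second cone, so it lies in $F_b$. This proves statement 1. For statement 3, take $b$ slightly above and slightly below $\lambda$. $\square$

If $W(\tau)=P(\tau)W_0$ is bounded and $\operatorname{rank}W_0=d$, then $P$ is bounded. Therefore,

$$\text{on a bounded full-rank trajectory, if }s\text{ averages to }\bar s,\text{ then }\mathcal A^*(\bar s)\succeq0.\tag{5}$$

### 3.3 Generic Measurements

Let $\mathcal K(X)=(\operatorname{tr}(A_iXA_j))_{i,j\le m}$. Put $\Lambda^\star=\Lambda(X^\star)=\{s\in S(X^\star):P_{\mathcal T}\mathcal A^*(s)=0\}$ and

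$$\varphi(D)=\max_{s\in S(X^\star)}\langle\mathcal A^*(s),D\rangle.$$

We call $X^\star$ *sharp* if $\varphi>0$ on $\mathcal T\setminus\{0\}$. A *reduced critical triple* $(Z,s,\theta)$ consists of $Z\succeq0$ in $\mathbb S^n$ with $\operatorname{tr}Z=1$, a maximizer $s$ of $\langle B(\cdot),Z\rangle$ over $\Lambda^\star$, and a number $\theta$ with $B(s)Z=\theta Z$. We call $\theta$ a *reduced critical value*, and identify $Z$ with $\operatorname{diag}(0,Z)$.

**Lemma 4.** *Under Assumption 2, the following hold almost surely.*

1. *There are finitely many pairs $(X,s)$ with $X\succeq 0$, $X\ne X^\star$, $\ell(X)>0$ and $s\in\Lambda(X)$.*
2. *For each such pair, each vertex $\hat s$ of $S(X)$ and each $i$ with $u_i(X)=0$, we have $(\mathcal K(X)\hat s)_i\ne0$.*
3. *We have $\mathcal K(X)\succ0$ for every nonzero $X\succeq0$ with $\mathcal A(X)=0$.*
4. *If $k(k+1)/2\ge m$ and $s\ne0$, then $\dim\ker\mathcal A^*(s)<k$.*
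5. *If $\epsilon\ne0$, there are finitely many reduced critical triples.*
6. *If $\epsilon\ne0$, then $X^\star$ is either non-critical or sharp. Under condition (c), it is non-critical.*

*Proof.* We use a standard dimension count. Suppose that the unknowns of a semialgebraic system range over a set of dimension $N$, and that each choice confines $(A_i)$ to a set of codimension at least $N$. Then almost every $(A_i)$ admits finitely many solutions. If the codimension exceeds $N$, it admits none.

Symmetric matrices of rank $j$ form a set of dimension $N_j=dj-j(j-1)/2$. For such $X$, the condition $GX=0$ has codimension $N_j$ in $G\in\mathbb S^d$.

*Statement 1.* Fix the rank $j$, the set $I\ne[m]$ of zero residuals, and the signs outside $I$. The unknowns $(X,s_I)$ have dimension $N_j+|I|$. The equations $\langle A_i,X-X^\star\rangle=\epsilon_i$ for $i\in I$ have codimension $|I|$. For any one index $l\notin I$, we have $s_l\ne0$, so $\mathcal A^*(s)X=0$ imposes $N_j$ further conditions on $A_l$.

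*Statement 2.* Almost surely no residual vanishes at $X=0$, so assume $X\ne0$. The case $s=\hat s$ removes $|I|\ge1$ unknowns and does not occur. Otherwise, since $\mathcal K(X)s=0$, failure adds the equation

$$\sum_{j\in I}(\hat s_j-s_j)\operatorname{tr}(A_iXA_j)=0.$$

To see that it lowers the dimension, choose $D\perp X-X^\star$ with $DX\ne0$, and replace each $A_j$, $j\in I$, by $A_j+c_jD$. The residual equations are preserved. The quadratic part of the new equation is $c_i\sum_j(\hat s_j-s_j)c_j\operatorname{tr}(DXD)$, a nonzero polynomial.

*Statement 3.* Failure gives a unit vector $s$ and a trace-one $X$ with $\mathcal A^*(s)X=0$ and $\mathcal A(X)=0$. The unknowns have dimension $N_j+m-2$. Choose $l$ with $s_l\ne0$. There are $N_j$ conditions on $A_l$ and one on each other matrix.

*Statement 4.* A unit vector $s$ and a $k$-dimensional subspace have $m-1+k(d-k)<N_k$ parameters.

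*Statement 5.* By linear programming duality, there is $\Delta\in\mathcal T$ such that $s$ maximizes $\langle\mathcal A^*(\cdot),\Delta+Z\rangle$ over $S(X^\star)$. Let $I$ be the set of clean indices with $\langle A_i,\Delta+Z\rangle=0$. Outside $I$, we have $s_i=\pm1/m$. Fix $I$, these signs, and the rank of $Z$, and let $N'$ be the dimension of the matrices of that rank in $\mathbb S^n$.

The unknowns $(Z,\theta,\Delta,s_I)$ have dimension $N'+\dim\mathcal T+|I|$. Since $\Delta+Z\ne0$, there is one condition on each $A_i$ with $i\in I$. The equations $P_{\mathcal T}\mathcal A^*(s)=0$ and $B(s)Z=\theta Z$ impose $\dim\mathcal T+N'$ conditions on the matrix of any one corrupted measurement.

*Statement 6.* Criticality means that zero belongs to the polytope $P_{\mathcal T}\mathcal A^*(S(X^\star))$. Sharpness means that zero belongs to its interior in $\mathcal T$. A corrupted measurement translates this polytope by a vector with a conditional density, so zero is almost surely not on its boundary. Under (c), the interior is empty. $\square$

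From now on, whenever Assumption 2 is in force, we work on this event.

**Lemma 5.** *Under Assumption 2, there is $K_0$ depending on the data such that every trajectory satisfies*

$$\operatorname{tr}X(\tau)\le K_0(1+\operatorname{tr}X(0))\exp\Big(K_0\sum_t\eta_t^2\Big).$$

*Proof.* By Lemma 4(3), there is a smooth map $a:\mathbb S^d\setminus\{0\}\to\mathbb R^m$, homogeneous of degree $-1$, that equals $\mathcal K(X)^{-1}y$ on a conic neighborhood $\mathcal C$ of $\{X\succeq0:X\ne0,\ \mathcal A(X)=0\}$.

Let $V=\operatorname{tr}X-\langle a(X),u\rangle$. For $\operatorname{tr}X\ge1$, we have $V=\operatorname{tr}X+O(1)$. By (2), $\dot u=-4\mathcal K(X)s+O(\eta\operatorname{tr}X)$. Using (3) with $v=0$, we get

$$\dot V\le-4h(u)+4\langle\mathcal K(X)a(X)-y,s\rangle+O\big(\|u\|/\operatorname{tr}X+\eta\operatorname{tr}X\big).$$

The second term vanishes on $\mathcal C$. Outside $\mathcal C$ it is bounded, while $h(u)$ grows linearly in $\operatorname{tr}X$. Hence $\dot V\le O(\eta V)$ whenever $\operatorname{tr}X$ is large. Grönwall's inequality and $\int\eta\,d\tau=\sum_t\eta_t^2$ finish the proof. $\square$

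### 3.4 A Gaussian Comparison Inequality

**Lemma 6** ([23, Theorem 11.2.4] and Gaussian concentration). *Let $\Gamma$ be a standard Gaussian $N\times M$ matrix. Let $\mathcal Q\subset\mathbb R^N$ lie in the ball of radius $R$ and have Gaussian width $w(\mathcal Q)$. With probability at least $1-2e^{-M/2}$, every unit vector $x$ satisfies*

$$\Big|\sup_{Q\in\mathcal Q}\langle\Gamma x,Q\rangle-w(\mathcal Q)\Big|\le CR\sqrt M.$$

## 4 Generic Critical Points: Optimality via Unique Multipliers

**Proposition 1.** *Under Assumption 2, take a trajectory with $\sum_t\eta_t^2<\infty$ that has a non-optimal limit point. Then $X(\tau)$ converges to a critical point $\bar X$ with $\ell(\bar X)>0$. If $\bar X\ne X^\star$, then $s$ averages to the unique multiplier of $\bar X$. If $\operatorname{rank}W_0=d$, then $\bar X=X^\star$.*

*Proof.* By Lemmas 5 and 2, the limit set is a connected set of critical points with a common loss, which must be positive. By Lemma 4(1), it is a single point $\bar X$. If $\bar X\ne X^\star$, then $\Lambda(\bar X)$ is finite and convex, hence a singleton, and Lemma 2(ii) applies. At full rank, (5) and (1) would then make $\bar X$ optimal. $\square$

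### 4.1 Proof of Theorem 2

By Proposition 1, we may assume $k<d$. It suffices to rule out convergence to each of the finitely many non-optimal critical points $\bar X\ne X^\star$. The last claim of the theorem then follows from Lemma 4(6), since $X^\star$ is optimal when $\epsilon=0$.

Let $\bar s\ne0$ be the multiplier of $\bar X$, and put $\bar G=2\mathcal A^*(\bar s)$. By (1), $\lambda=\lambda_{\max}(-\bar G)>0$. Let $b$ be half the smallest modulus of a nonzero eigenvalue of $\bar G$, and put $\delta=b/8$.

**The signs have a polynomial margin.** For fixed steps and a fixed finite sign sequence, $W_t$ is an invertible linear image of $W_0$. So almost surely no residual ever vanishes, and $s_t\in\{\pm1/m\}^m$.

Given the past, $u_i(X_{t+1})$ is a polynomial of degree at most two in $\omega_t$. Its linear coefficient is $-4a(t+1)^{-\gamma}(\mathcal K(X_t)s_t)_i$. By Remez's inequality, such a polynomial with a coefficient of modulus at least $\xi$ lies in $[-\zeta,\zeta]$ with probability at most $C\sqrt{\zeta/\xi}$. Hence

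$$\mathbb P\big(|(\mathcal K(X_t)s_t)_i|\ge t^{-1},\ |u_i(X_{t+1})|\le t^{-6}\big)=O(t^{-2}).$$

If $X_t\to\bar X$, then $s_t$ is eventually a vertex of $S(\bar X)$. By Lemma 4(2) and the Borel–Cantelli lemma, almost surely on this event,

$$\inf_{t\ge0}\ \min_i\ (t+1)^6|u_i(X_t)|>0.\tag{6}$$

**Initial points with this margin form a null set.** Fix the steps. Let $\mathcal E_N$ be the Borel set of rank-$k$ initial points for which $X_t\to\bar X$, (6) holds, and $\|M_j-e^{-\bar G}\|\le\kappa(\bar G,\delta)$ for all $j\ge N$. By Proposition 1 and Fubini's theorem, it suffices to show that each $\mathcal E_N$ is null.

Take $W_0\in\mathcal E_N$, with fundamental matrix $P$. The range of $W_0$ lies in $F_b$. By Lemmas 3 and 4(4), $F_{-b}$ has codimension less than $k$ in $F_b$. So there is a unit vector $v$ with $\|P(j)W_0v\|=O(e^{-bj})$.

For large $j$, put $\rho_j=e^{-2(\lambda+\delta)j}$, and take $W'\in\mathcal E_N$ with $\|W'-W_0\|_F\le\rho_j$. By Lemma 3(3), $\rho_j\|P(\tau)\|\le e^{-\delta j}$ for $\tau\le2j$. Only $O(j^{1/(1-\gamma)})$ steps occur in that time. By (6) and induction, the two runs use the same signs up to time $2j$. Thus they share $P$ on $[0,2j]$, and

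$$\|P(j)W'v\|\le O(e^{-bj})+\rho_j\|P(j)\|=O(e^{-bj}).$$

The run from $W'$ is bounded. Applying Lemma 3(2) to it with exponent $\delta$ gives $\|P(2j)W'v\|=O(e^{-7\delta j})$. Consequently,

$$\|P(2j)(W'-W_0)v\|=O(e^{-7\delta j}),\qquad\text{while}\qquad\rho_j\|P(2j)\|=e^{-(2\delta+o(1))j}.$$

So the component of $(W'-W_0)v$ along a top right singular vector of $P(2j)$ is $o(\rho_j)$, uniformly in $W'$. Thus $\mathcal E_N$ fills a vanishing fraction of the ball of radius $\rho_j$ about $W_0$. No point of $\mathcal E_N$ is a Lebesgue density point, so $\mathcal E_N$ is null. $\square$

### 4.2 Proof of Theorem 4

(i) Let $\mathcal P\subset\mathbb R^{2m}$ be the semialgebraic set of pairs $(y,s)$ such that $s$ is a multiplier of some $X$ for the data $y$. We claim that $\dim\mathcal P\le m$.

Otherwise, semialgebraic selection and stratification give a $C^2$ manifold in $\mathcal P$ of dimension greater than $m$. On it we can choose a factor $W(y,s)$ of such an $X$, so that both $W$ and $F=h(u)$ are $C^2$. Since $s\in\partial h(u)$ and $\mathcal A^*(s)W=0$,

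$$dF=\langle s,du\rangle=-\langle s,dy\rangle.$$

Hence the symplectic form $\sum_ids_i\wedge dy_i$ vanishes on this manifold. That is impossible in dimension greater than $m$.

For almost every $y$, there are therefore finitely many multipliers in total. Each nonempty $\Lambda(X)$ is then a singleton. The map $\Lambda$ has a closed graph, so it is constant on the connected limit set. Lemma 2(ii), (5) and (1) complete the proof.

(ii) Here $\frac d{d\tau}\log\det X=-2\operatorname{tr}H=O(\eta)$ is integrable. Every limit point is therefore positive definite. It is critical by Lemma 2, so it has a multiplier with $\mathcal A^*(s)=0$. Now use (1). $\square$

## 5 True Solutions: Optimality via the Reduced Flow

Throughout this section, $X^\star$ is sharp. For $X\succeq0$ near $X^\star$, define

$$\Delta=P_{\mathcal T}(X-X^\star),\qquad Z=X_{22}-X_{21}X_{11}^{-1}X_{12},\qquad z=\operatorname{tr}Z.$$

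Then $X-X^\star=\Delta+Z+O(\|\Delta\|_F^2)$.

With $J=[-X_{21}X_{11}^{-1},\ I]$, we have $JX=[0,\ Z]$ and $Z=JXJ^\top$. It follows that $\dot Z=J\dot XJ^\top$. By (2), any initial factor of $Z$ extends to a factorization $Z=YY^\top$ along the trajectory, with

$$\dot Y=-\big(H_{22}-X_{21}X_{11}^{-1}H_{12}\big)Y=-\big(2B(s)+O(\|\Delta\|_F+\eta)\big)Y.\tag{7}$$

Define the reduced loss and its normalization by

$$\psi(Y)=\max_{s\in\Lambda^\star}\langle B(s),YY^\top\rangle,\qquad q(Y)=\psi(Y)/\|Y\|_F^2.$$

The *reduced flow* is $\dot Y\in-\partial\psi(Y)$. Equivalently, $\dot Y=-2B(s)Y$ for a maximizing $s$. Its solutions are unique because $\psi$ is weakly convex. From $\dot\psi=-\|\dot Y\|_F^2$ and $\langle Y,\dot Y\rangle=-2\psi$, we get

$$\frac d{d\tau}\log\|Y\|_F^2=-4q,\qquad\dot q=-\frac{4\|(B(s)-qI)Y\|_F^2}{\|Y\|_F^2}.\tag{8}$$

So $q$ is nonincreasing. If it is constant on an interval, then $(YY^\top/\|Y\|_F^2,s,q)$ is a reduced critical triple almost everywhere on that interval.

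**Proposition 2 (Reduction).** *Take a sequence of trajectories on $[0,T]$ with $X(0)\to X^\star$, $z(0)>0$ and $\sup\eta=o(z(0))$.*

1. *We have $X\to X^\star$ uniformly. After an initial time interval of length $o(1)$, we have $\|\Delta\|_F=O(z)$.*
2. *Along a subsequence, $Y/\|Y(0)\|_F\to\bar Y$ uniformly and $s\rightharpoonup\bar s$, where $(\bar Y,\bar s)$ solves the reduced flow.*
3. *Along that subsequence, $\min_{[0,T]}\ell(X)\le\ell(X^\star)+\big(q(\bar Y(0))+o(1)\big)z(0)$.*

We first use this proposition to prove the main theorem.

### 5.1 Proofs of Theorem 1 and Corollary 1

The trajectory is bounded by Lemma 5. If the conclusion fails, Proposition 1 shows that $X(\tau)\to X^\star$, and that $X^\star$ is critical and non-optimal. In particular, $\epsilon\ne0$. By Lemma 4(6), this is impossible under (c), and in the other cases $X^\star$ is sharp.

**Condition (a), and the flow.** Since $X\succ0$, also $Z\succ0$. By (7), $\frac d{d\tau}\log\det Z\ge-n\beta-o(1)$. Therefore

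$$z\ge n(\det Z)^{1/n}\ge e^{-(\beta+o(1))\tau}.$$

Under (a), there is $a<1/\beta$ such that $\eta_t\le a/t$ eventually. Then $\tau_{t+1}\le a\log t+O(1)$, so $\eta(\tau)=O(e^{-\tau/a})$. For the flow, $\eta=0$. In both cases, Proposition 2 applies to every sequence of time shifts tending to infinity.

We claim that $q(\tau):=q(Y(\tau))$ converges. Suppose that $\theta$ is not a reduced critical value. By (8), a reduced flow with $q(0)\le\theta$ has $q(1)<\theta$. Hence, for large $\tau$, $q(\tau)\le\theta$ implies $q(\tau+1)\le\theta$. Also, $\max_{[\tau,\tau+1]}q\le q(\tau)+o(1)$. So $\liminf q<\theta$ implies $\limsup q\le\theta$. Lemma 4(5) excludes only finitely many $\theta$, which proves the claim.

Every limiting reduced flow thus has constant $q$ and consists of reduced critical triples. These are finite in number, so the continuous curve $Z/z$ converges to some $\bar Z$. The vectors $s$ that form a triple with $\bar Z$ make up a finite convex set, hence a single point $\bar s\in\Lambda^\star$. Therefore $s$ averages to $\bar s$. By (5) and (1), $X^\star$ is optimal, a contradiction.

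**Condition (b).** Choose $v>\min f$ such that $(\min f,v]$ contains no critical value. We have just shown that the flow from $W_0$ reaches $\{g<v\}$ at some time $T$. By Lemma 1 and uniqueness, so does every run with sufficiently small $\bar\eta$. By Lemmas 5 and 2(i), the run then stays in $\{g\le v\}$. Its limit points are critical, so they minimize $f$. Since $k\ge d$, they give solutions of (CVX). $\square$

*Proof of Corollary 1.* If $X_t\to X^\star$, then $X^\star$ solves (CVX), and the true solutions are global minima.

Conversely, write a locally optimal true solution as $(X^\star)^{1/2}Q$ with $QQ^\top=I$. Every $X\succeq0$ near $X^\star$ has the nearby factor $X^{1/2}Q$. Thus $X^\star$ is a local, and hence global, solution of (CVX). The solution set is convex and consists of critical points with positive loss. By Lemma 4(1), it equals $\{X^\star\}$. Theorem 1 gives $X_t\to X^\star$. $\square$

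### 5.2 Proof of Proposition 2

The operator $\mathcal M(D)=DX^\star+X^\star D$ is positive definite on $\mathcal T$. Put $|\Delta|^2=\langle\Delta,\mathcal M^{-1}\Delta\rangle$. By (2),

$$\dot\Delta=-2\mathcal MP_{\mathcal T}\mathcal A^*(s)+O(|\Delta|+z+\eta),\tag{9}$$

$$\tfrac d{d\tau}|\Delta|^2=-4\langle\mathcal A^*(s),\Delta\rangle+O\big(|\Delta|(|\Delta|+z+\eta)\big).\tag{10}$$

Convexity, together with (3) at $v=u(X^\star)$, gives

$$\varphi(\Delta+Z)-O(|\Delta|^2)\le\ell(X)-\ell(X^\star)\le\langle\mathcal A^*(s),\Delta\rangle+\langle B(s),Z\rangle+O(|\Delta|^2+\eta).\tag{11}$$

**The signal error relaxes quickly.** Suppose that $\eta\le z$. By sharpness and (11), $\langle\mathcal A^*(s),\Delta\rangle\ge\kappa_0|\Delta|-O(z+|\Delta|^2)$ for some $\kappa_0>0$. By (7), $\dot z=O(z)$. Substituting into (10), we find a constant $K_1$ and a neighborhood of $X^\star$ in which

$$\eta\le z\ \text{ and }\ |\Delta|>K_1z\quad\Longrightarrow\quad\tfrac d{d\tau}\big(|\Delta|-K_1z\big)\le-1/K_1.\tag{12}$$

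While $X$ is in this neighborhood, $z$ stays comparable to $z(0)$ on $[0,T]$, and $|\Delta|\le|\Delta(0)|+K_1z$. So the trajectories eventually remain in the neighborhood throughout $[0,T]$. Moreover, $|\Delta|\le K_1z$ after the time $T'=K_1|\Delta(0)|=o(1)$. This proves statement 1.

**The limit solves the reduced flow.** By (7) and compactness, a subsequence has limits satisfying $\dot{\bar Y}=-2B(\bar s)\bar Y$. Lemma 1 gives $\bar s\in S(X^\star)$. Since $\Delta\to0$ uniformly, (9) gives $P_{\mathcal T}\mathcal A^*(\bar s)=0$. Thus $\bar s\in\Lambda^\star$ almost everywhere.

Integrating (10) gives $\int_{T'}^T\langle\mathcal A^*(s),\Delta\rangle\,d\tau=O(z(0)^2)$. Also, $\varphi(\Delta+Z)\ge\psi(Y)$ by the definition of $\Lambda^\star$. Integrate (11) over $[T',T]$ and divide by $z(0)$ to obtain

$$\int_0^T\psi(\bar Y)-o(1)\le\int_{T'}^T\frac{\ell(X)-\ell(X^\star)}{z(0)}\le\int_0^T\langle B(\bar s),\bar Y\bar Y^\top\rangle+o(1).$$

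The last integrand is at most $\psi(\bar Y)$, so it equals $\psi(\bar Y)$ almost everywhere. This proves statement 2. Statement 3 follows because $\psi(\bar Y)\le\psi(\bar Y(0))=q(\bar Y(0))$. $\square$

## 6 Matching Bounds on the Escape Rate

Put $k'=k-r$. Let the columns of $Q$ be an orthonormal basis of $\ker W^\star$. Let $Y_0\in\mathbb R^{n\times k'}$ consist of the last $n$ rows of $\Xi Q$, scaled to unit Frobenius norm.

**Lemma 7.** *Under the assumptions of Theorem 3, there are universal constants $c_1,C_1>0$ such that, with probability at least $1-Ce^{-cn}$:*

1. *$X^\star$ is sharp, and $q\ge-C_1\mu$ everywhere;*
2. *the reduced flow from $Y_0$ reaches $\{q\le-c_1\mu\}$ in finite time.*

### 6.1 Proof of Theorem 3

Choose $\theta\in(c_1\mu/4,c_1\mu/2)$ such that $-\theta$ is not a reduced critical value. Choose $T\ge1$ such that the reduced flow from $Y_0$ has $q(T)\le-c_1\mu$.

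**Entering the escape cone.** Let $K\to\infty$. The following limits are uniform over admissible $\alpha$ and steps.

The Schur complement $Z(0)$ has the factor $\alpha\Xi_2Q_\alpha$. Here $\Xi_2$ consists of the last $n$ rows of $\Xi$, and $Q_\alpha\to Q$ is an orthonormal basis of the kernel of the first $r$ rows of $W_0$. During $[0,1/K]$, both $W$ and $Y$ change by a relative amount $O(1/K)$.

At time $1/K$, we therefore have $X\to X^\star$ and $Y/\|Y\|_F\to Y_0$, and $z/\alpha^2$ tends to a positive constant. Afterwards, $\eta\le\alpha^2/K$. By Proposition 2 and (12), for large $K$, the quantity $z$ is comparable to $\alpha^2$ and $|\Delta|\le K_1z$ on $[1,T_0]$, where $T_0=T+1/K$. Moreover, $q(T_0)\le-\theta$.

**Growth inside the cone.** We claim that there is $\rho>0$ with the following property. Suppose that, at time $\tau$,

$$0<z\le\rho,\qquad|\Delta|\le K_1z,\qquad q\le-\theta,\qquad\sup_{[\tau,\tau+1]}\eta\le\rho z.$$

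Then $|\Delta|\le K_1z$ on $[\tau,\tau+1]$, and

$$q(\tau+1)\le-\theta,\qquad3\theta\le\log\frac{z(\tau+1)}{z(\tau)}\le5C_1\mu,\qquad\min_{[\tau,\tau+1]}\ell(X)\le\ell(X^\star)-\tfrac\theta2z(\tau).$$

Indeed, a sequence of counterexamples with $\rho\to0$ would contradict Proposition 2, together with (12), (8) and Lemma 7(1).

For large $K$, the hypotheses hold at $T_0$. By induction, they hold at $T_0+1,T_0+2,\dots$ until $z$ exceeds $\rho$. From time 1 until then, $\|X-X^\star\|_F$ is comparable to $z$, since $X_{22}\succeq Z$ and $|\Delta|\le K_1z$. This gives both exponential bounds up to that moment.

**No return.** At the start of the last such interval, $z\ge\rho e^{-5C_1\mu}$. So the trajectory visits $\{g\le v\}$ for a non-critical value $v<\ell(X^\star)$ that does not depend on $\alpha$ or the steps. By Lemmas 5 and 2(i), it stays in a bounded part of this set forever, provided that $K$ is large.

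The true solutions are critical, so $g=\ell(X^\star)$ on them. By compactness, $\|X-X^\star\|_F$ remains between two positive constants. Enlarging $K$ completes the proof. $\square$

### 6.2 Proof of Lemma 7

The matrices $P_{\mathcal T}A_i$ and $B_i$ are independent standard Gaussian vectors in $\mathcal T$ and $\mathbb S^n$. Note that $d\le\dim\mathcal T\le dr$. Each random estimate below holds with probability at least $1-Ce^{-cn}$.

**Sharpness and the lower bound on $q$.** There are at least $m/2\ge Cdr/2$ clean measurements. Lemma 6, with $\mathcal Q$ a cube, gives

$$\frac1m\sum_{i:\,\epsilon_i=0}|\langle A_i,D\rangle|\ge\tfrac14\|D\|_F\qquad\text{for all }D\in\mathcal T.$$

By duality, each $D\in\mathcal T$ equals $P_{\mathcal T}\mathcal A^*(s)$ for some $s$ supported on the clean indices, with $\|s\|_\infty\le4\|D\|_F/m$.

The contribution of the outliers to $P_{\mathcal T}\mathcal A^*(S(X^\star))$ is a Gaussian vector of norm at most $2\sqrt{pdr/m}<1/4$. Hence $X^\star$ is sharp. Cancelling this contribution gives an element of $\Lambda^\star$ with squared norm at most $(p/m)(1+64dr/m)\le2p/m$.

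The least-norm element $s^\circ$ of $\Lambda^\star$ is independent of the $B_i$. Therefore

$$q\ge-\|B(s^\circ)\|\ge-C\sqrt n\,\|s^\circ\|\ge-C_1\mu.$$

**Two uniform estimates.** Standard Gaussian bounds give $\|Y_0\|\le6/\sqrt{k'}$. We claim that, for every unit vector $s$ and every $U\in\mathbb R^{n\times k'}$,

$$\|B(s)Y_0\|_F\ge\tfrac12\sqrt n,\qquad\|B(s)U\|_F\le C\big(\sqrt m\,\|U\|+\sqrt n\,\|U\|_F\big).\tag{13}$$

For the first bound, apply Lemma 6 to $\mathcal Q=\{(UY_0^\top+Y_0U^\top)/2:\|U\|_F\le1\}$, which has radius at most $\|Y_0\|$. We have $\mathbb E\|B_1Y_0\|_F^2=(n+1)/2$. The Gaussian Poincaré inequality then gives $w(\mathcal Q)\ge\sqrt{n/2}-\|Y_0\|$. The bound follows from $m/k'\le cn$.

For the second, let $\mathcal Q$ consist of the symmetric matrices with unit Frobenius norm and rank at most $j=\lceil m/n\rceil$. Its width is at most $C\sqrt{nj}\le C\sqrt{2m}$. So the best rank-$j$ approximation of $B(s)$ has Frobenius norm at most $C\sqrt m$. The remainder has operator norm at most $C\sqrt{m/j}\le C\sqrt n$. This proves (13).

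**The reduced flow cannot slow down near $Y_0$.** Let $Y=Y_0+D$ with $\|D\|_F\le c_0$, where $c_0\le 1$ is a small universal constant. At most $c_0^2k'$ singular values of $D$ exceed $1/\sqrt{k'}$. Let $\Pi$ be the projection that removes the corresponding right singular vectors. Then

$$Y\Pi=Y_0+U,\qquad U=D\Pi-Y_0(I-\Pi),\qquad\|U\|\le7/\sqrt{k'},\quad\|U\|_F\le7c_0.$$

By (13), $\|B(s)Y\|_F\ge\|B(s)Y\Pi\|_F\ge\frac14\sqrt n\,\|s\|$ for all $s$. The outlier coordinates force $\|s\|\ge\sqrt{p/m}$ on $\Lambda^\star$. Hence $\|\dot Y\|_F\ge\mu/2$ throughout the ball of radius $c_0$ about $Y_0$.

Since $\psi$ is bounded on this ball, the flow leaves it in finite time. By then, $\psi$ has decreased by at least $c_0\mu/2$. On the other hand, $Y_0$ is independent of the $B_i$, so

$$\psi(Y_0)\le\frac1m\sum_i|\langle B_i,Y_0Y_0^\top\rangle|\le\|Y_0Y_0^\top\|_F\le\frac6{\sqrt{k'}}\le\frac{c_0\mu}4.$$

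The last step uses $m\le cpnk'$. At the exit time, $\psi\le-c_0\mu/4$ and $\|Y\|_F\le2$. Thus $q\le-c_0\mu/16$. $\square$

## 7 Discussion and Future Directions

Ma and Fattahi [1] proposed two explanations for the apparent convergence to true solutions: the saddles may be non-active, or the sub-gradient method may be unable to escape without noise. The saddles are indeed non-active [3]. In the regimes studied here, however, the noiseless method leaves them. This confirms their further suggestion that early stopping is necessary.

Several cases remain open. First, Theorem 1 does not cover steps that are large initially and also decay more slowly than $1/t$, when many measurements are exactly clean. There, Proposition 1 leaves $X^\star$ as the only possible non-optimal limit. Our reduction does not apply if the redundant part keeps returning to the scale of the step size.

Second, for $k<d$ we prove escape from $X^\star$ only for random points near a true solution, and the constant $K$ in Theorem 3 is not explicit. Finally, Theorem 4 does not cover symmetric matrix completion with exactly clean entries, where the reduced flow can itself have critical points with several multipliers.

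## References

[1] J. Ma and S. Fattahi. Can learning be explained by local optimality in robust low-rank matrix recovery? arXiv, 2023.

[2] J. Ma and S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. *JMLR*, 2023.

[3] Y. Wang, J. Ma and S. Fattahi. On the absence of identifiable manifolds in finite-max composite optimization. arXiv:2608.16684.

[4] D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 2022.

[5] P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[6] N. Boumal, V. Voroninski and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

[7] J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

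[8] P. Bianchi, W. Hachem and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. arXiv:2108.02072.

[9] D. Davis, D. Drusvyatskiy and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[10] J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.

[11] L. Ding, L. Jiang, Y. Chen, Q. Qu and Z. Zhu. Rank overspecified robust matrix recovery: subgradient method and exact recovery. *NeurIPS*, 2021.

[12] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[13] Z. Cai, L. Lai and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062.

[14] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

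[15] F. Bach and L. Chizat. Gradient descent on infinitely wide neural networks: global convergence and generalization. *Proc. ICM*, 2022.

[16] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[17] D. Drusvyatskiy, A. Ioffe and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

[18] Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.

[19] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[20] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[21] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

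[22] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
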